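# Universality and Cost of Data Augmented Regression in Underdetermined Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data Augmented Regression (DAR) regularizes a fit by appending weighted pseudo-observations to the sample. We ask what it can achieve when these are chosen without seeing the responses. We treat linear models with a convex loss of the residual and $n<d$ linearly independent feature vectors in $\mathbb R^d$. If the pseudo-observations may depend on the features and the loss is not a polynomial, DAR is universal: the part of the coefficient vector left undetermined by the data can be made to approximate any continuous function of the responses, uniformly on compact sets. This fails for every polynomial loss. For smooth non-quadratic losses, an estimator computed with $W$ multiplications and $S\le d-n$ stored numbers needs at most $8d+6W$ pseudo-observations, if we give up $S$ directions of the coefficient space. Dependence on the features is essential. In Gaussian regression on a positive semidefinite rank-one $p\times p$ matrix, $O(p)$ observations and $O(p^2\log p)$ feature-dependent pseudo-observations give a small constant error. With $N$ pseudo-observations chosen independently of the data, every convex loss requires $n\log N\gtrsim p^2/\log^2p$. The constructions use weights of very different magnitudes and are not proposed as numerical methods.

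## 1. Introduction

For observations $\{x_i,y_i\}_{i=1}^n$ with $x_i\in\mathbb R^d$, Hooker and Rosset (2012) proposed to regularize a model through its predictions. Their method, Data Augmented Regression, runs an existing fitting routine on the observed data together with an *augmenting set* $\{\tilde x_j,\tilde y_j\}_{j=1}^N$ carrying weights $w_j>0$. For a linear model and a loss $\rho$, a *DAR fit* is any minimizer of

$$\sum_{i=1}^n\rho(x_i^T\beta-y_i)+J(\beta),\qquad J(\beta)=\sum_{j=1}^Nw_j\,\rho(\tilde x_j^T\beta-\tilde y_j).\tag{1}$$

They showed that ridge regression and the lasso arise in this way, and put DAR forward as a general means of controlling extrapolation. Their proposal raises two questions.

1. How much control does an augmenting set give? If it may depend freely on the responses, the question is empty, since we could compute any estimate first and encode it in the pseudo-data. We therefore require it to be chosen without them.
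2. How large must the set be, and does it matter whether we look at the features before placing it?

One might expect the convexity of (1) to restrict DAR severely. We show that it places no restriction on extrapolation when $n<d$ and the features are linearly independent. There are three main results.

- For every non-polynomial convex loss with a unique minimum at zero, a feature-dependent augmenting set can imitate any continuous extrapolation rule on a compact set of responses. No polynomial loss can do so. Logistic regression is universal in a similar sense (Section 2).
- For three times continuously differentiable non-quadratic losses, the imitation is efficient for algorithms that use little memory (Section 2.4). In rank-one matrix regression with Gaussian features, $O(d\log d)$ pseudo-observations attain the rate of nuclear norm regularization over a range of sample sizes (Section 3).
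- In the same problem, augmenting sets chosen independently of the data must be nearly exponentially large to work at the same minimal sample size. For noiseless data and even Lipschitz losses, we determine the trade-off between $n$ and $\log N$ up to a factor $\log^2p$, for $Cp^5\le N\le e^p$ (Section 4).

Pseudo-observations also underlie the priors of Bedrick et al. (1996) and the catalytic priors of Huang et al. (2020); see Li and Huang (2024) and Polson and Sokolov (2026). That work studies particular ways of generating them. Celentano and Montanari (2022) and Oymak et al. (2015) establish gaps between convex regularization and optimal estimation, for penalties that are not adapted to the design. Corollary 2.2 shows that no gap remains in noiseless underdetermined problems once they are.

Our constructions draw on three known ideas. Continuous maps can be approximated by solutions of parametric convex programs (Baes et al., 2008; Hempel et al., 2015). Linear programs can evaluate circuits (Dobkin et al., 1979). Non-polynomial activations generate polynomials through smoothing and differencing (Leshno et al., 1993). Here the objective must be assembled from positively weighted copies of one prescribed loss, with no additional variables.

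The closest precedent for our lower bound is Fawzi (2021). He showed that a polytope containing the trace-one positive semidefinite $p\times p$ matrices, with at most twice their Gaussian width, has extension complexity at least $\exp(cp^{1/3})$. We share his use of hypercontractivity. Our bound does not cover general extended formulations, but it applies to approximate recovery with any convex loss and has a nearly sharp exponent. Trade-offs between sample size and the complexity of a convex relaxation were introduced by Chandrasekaran and Jordan (2013).

## 2. The Reach of DAR

Section 2.1 states the universality theorem and its statistical consequences, and Section 2.2 proves it. Section 2.3 treats binary responses. Section 2.4 counts the pseudo-observations needed to run a given algorithm.

### 2.1. Universal Extrapolation

Except in Section 2.3, $\rho:\mathbb R\to[0,\infty)$ is convex and vanishes only at $0$. The pseudo-features $\tilde x_j$ may be any vectors in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants.

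In this section the feature matrix $X$ is fixed and has rank $n<d$. Let $X^+=X^T(XX^T)^{-1}$, and let $\Pi$ be the orthogonal projection onto $\ker X$. In the decomposition

$$\beta=X^+(X\beta)+\Pi\beta,$$

the first term is determined by the fitted values. The second affects only predictions outside the span of the observed features, so it describes how the fit extrapolates.

Let $\mathcal Y\subset\mathbb R^n$ be compact. We say that DAR *implements* a map $\Psi:\mathcal Y\to\mathbb R^d$ if, for every $\epsilon>0$, there is a single augmenting set such that, for all $y\in\mathcal Y$, DAR fits exist and all lie within $\epsilon$ of $\Psi(y)$.

**Theorem 2.1.** *The following are equivalent.*

*(a) The loss $\rho$ is not a polynomial.*

*(b) For every compact $\mathcal Y\subset\mathbb R^n$ and every continuous $\Phi:\mathcal Y\to\mathbb R^d$, DAR implements $y\mapsto X^+y+\Pi\Phi(y)$.*

The absolute, quantile, Huber and $\log\cosh$ losses all satisfy (a). If $\Phi$ interpolates the data, the map in (b) is $\Phi$ itself.

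**Corollary 2.2.** *Suppose that $\rho$ is not a polynomial, and let $\epsilon>0$.*

*(a) Let $y=X\beta^*+e$, where $(\beta^*,e)$ has any given joint distribution, and let $\Phi$ be any measurable estimator. There is a non-random augmenting set for which, with probability at least $1-\epsilon$, every DAR fit satisfies*

$$|\hat\beta-\beta^*|\le\big(|\Phi(y)-\beta^*|^2+|X^+e|^2\big)^{1/2}+\epsilon.$$

*(b) If $X$ is injective on a compact set $T$, a single augmenting set recovers every $\beta^*\in T$ from $y=X\beta^*$ to within $\epsilon$.*

*Proof.* By Lusin's theorem, $\Phi$ is continuous on a compact set containing $y$ with probability at least $1-\epsilon$. Apply Theorem 2.1 there, and note that

$$X^+y+\Pi\Phi(y)-\beta^*=X^+e+\Pi(\Phi(y)-\beta^*)$$

is an orthogonal sum. For (b), take $\Phi$ to be the inverse of $X$ on $T$, which is continuous. $\square$

Thus in noiseless problems DAR can match the Bayes estimator for any prior. It can also recover all $k$-sparse vectors in the unit ball, to any accuracy, from $2k<d$ generic observations. With standard Gaussian features and independent $N(0,\sigma^2)$ errors, the extra term $|X^+e|^2$ has mean $\sigma^2n/(d-n-1)$ for $n<d-1$.

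### 2.2. Computing with Pseudo-Observations

We work in linear coordinates on the coefficient space. A *penalty* is a finite sum of terms $w\rho(\phi)$, with $w>0$ and $\phi$ an affine function of the coordinates. Each term is one pseudo-observation.

Split the coordinates into $s\in\mathbb R^m$ and $v\in\mathbb R^{m'}$. Call a function of $(s,v)$ *attainable* if it is a locally uniform limit of functions $H(s,v)-H(s,0)$, where the $H$ are penalties. It has *cost at most $N$* if each $H$ can be taken to have at most $N$ terms. Sums of attainable functions are attainable, and their costs add. Locally uniform limits preserve attainability and any common bound on the cost.

For $F:\mathbb R^m\to\mathbb R^{m'}$, put

$$Q_F(s,v)=\tfrac12|v|^2-v^TF(s).$$

For fixed $s$, this is minimized at $v=F(s)$. It need not be jointly convex. It can still be attainable, because the subtracted function $H(s,0)$ may be very large.

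**Lemma 2.3.** *Let $D\ge1$ and $F(s)=\sum_{r=1}^Rc_r\phi_r(s)^D$, with vectors $c_r$ and affine functions $\phi_r$. If $\rho$ is not a polynomial of degree at most $D$, then $Q_F$ is attainable. If also $\rho\in C^{D+1}$, its cost is at most $2m'+(D+1)R$.*

*Proof.* First let $\rho\in C^{D+1}$. All limits below are locally uniform as $\eta\downarrow0$. Choose $b_0$ with $\rho''(b_0)>0$. Then

$$\frac{\rho(b_0+\eta v_l)+\rho(b_0-\eta v_l)-2\rho(b_0)}{2\eta^2\rho''(b_0)}\longrightarrow\tfrac12v_l^2,\tag{2}$$

so $\frac12|v|^2$ costs at most $2m'$. For any affine $\phi$ and any vector $a$,

$$\frac{\rho(\phi(s)+\eta a^Tv)-\rho(\phi(s))}{\eta}\longrightarrow\rho'(\phi(s))\,a^Tv.\tag{3}$$

This limit costs one term. Any real multiplier, positive or negative, can be absorbed into $a$. Finally, choose $b$ with $\rho^{(D+1)}(b)\ne0$. Then

$$\frac1{\eta^D\rho^{(D+1)}(b)}\sum_{i=0}^D(-1)^{D-i}\binom Di\rho'(b+i\eta\phi(s))\longrightarrow\phi(s)^D.\tag{4}$$

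By (3) and (4), each function $-\phi_r(s)^Dc_r^Tv$ costs at most $D+1$. Adding these and (2) proves the smooth case.

In general, convolve $\rho$ with smooth probability densities whose supports shrink to zero. The results are convex and converge locally uniformly to $\rho$. Polynomials of degree at most $D$ form a closed set, so one such convolution $\bar\rho$ is not among them. Approximating the convolution by Riemann sums shows that each $w\bar\rho(\phi)$ is a locally uniform limit of penalties. The smooth case, applied to $\bar\rho$, completes the proof. $\square$

The next lemma lets us append one computation to another. Let $G(s,y)$ be continuous, and convex in $s$. We say that $G$ *locates* $\Psi$ *within* $\delta$ if, for every $y\in\mathcal Y$, the minimizers of $G(\cdot,y)$ exist and lie within $\delta$ of $\Psi(y)$.

**Lemma 2.4.** *Let $\mathcal Y$ be compact, let $\Psi:\mathcal Y\to\mathbb R^m$ and $F$ be continuous, and let $Q_F$ be attainable. For every $\epsilon>0$ there are $\delta>0$ and a penalty $H$ with the following property. Whenever $G$ locates $\Psi$ within $\delta$, the function $G+\lambda H$ locates $(\Psi,F\circ\Psi)$ within $\epsilon$ for all sufficiently small $\lambda>0$. If $Q_F$ has cost at most $N$, then $H$ can be taken to have at most $N$ terms.*

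*Proof.* Let $B$ be a closed ball containing all points within distance one of $\Psi(\mathcal Y)$. Since

$$Q_F(s,v)-Q_F(s,F(s))=\tfrac12|v-F(s)|^2,$$

we can choose an approximating penalty $H$ such that $H(s,v)>H(s,F(s))$ whenever $s\in B$ and $|v-F(s)|=\epsilon/3$. By convexity, for $s\in B$ the minimizers of $H(s,\cdot)$ exist and lie within $\epsilon/3$ of $F(s)$. Choose $\delta\le\min(1/2,\epsilon/6)$ so that $|F(s)-F(s')|\le\epsilon/3$ for $s,s'\in B$ with $|s-s'|\le2\delta$.

Suppose that $G$ locates $\Psi$ within $\delta$. The function

$$y\mapsto\min_{|s-\Psi(y)|=2\delta}G(s,y)-\min_{|s-\Psi(y)|\le\delta}G(s,y)$$

is continuous and positive, so it is at least some $\gamma>0$ on $\mathcal Y$. The function $\bar H(s)=\inf_vH(s,v)$ is finite, nonnegative and convex. Take $\lambda$ with $\lambda\max_B\bar H<\gamma$.

Then $G+\lambda\bar H$ is larger everywhere on the sphere $|s-\Psi(y)|=2\delta$ than at a minimizer of $G$. By convexity its minimizers exist and lie inside that sphere. A pair $(s,v)$ minimizes $G+\lambda H$ exactly when $s$ is such a minimizer and $v$ minimizes $H(s,\cdot)$. Its distance from $(\Psi(y),F(\Psi(y)))$ is at most $2\delta+2\epsilon/3\le\epsilon$. $\square$

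*Proof of Theorem 2.1.* Let the columns of $U$ be an orthonormal basis of $\ker X$, and write $\beta=X^+s+Uv$. The observed data contribute $G(s,y)=\sum_i\rho(s_i-y_i)$, whose unique minimizer is $s=y$.

Assume (a). Approximate $U^T\Phi$ uniformly on $\mathcal Y$ by a polynomial map $F$, of degree at most $D$ say. The $D$th powers of affine functions span the polynomials of degree at most $D$. Hence $Q_F$ is attainable by Lemma 2.3. Lemma 2.4 gives an objective of the form (1) that locates $(y,F(y))$ as accurately as we wish. This proves (b).

Now let $\rho$ be a polynomial, and take $y=(t,0,\dots,0)$ with $0\le t\le1$. Whatever the augmenting set, (1) is a polynomial in $(t,\beta)$ of degree at most $\deg\rho$. Consider

$$I=\{t\in[0,1]:\text{some DAR fit has }v_1>0\}.$$

By the Tarski–Seidenberg theorem, these sets belong to one semialgebraic family, indexed by the coefficients of the polynomial. The number of connected components in such a family is uniformly bounded (van den Dries, 1998, Chapter 3). But approximating the rule $v_1=\cos(2\pi Lt)$ within $1/2$ forces $I$ to have more than $L$ components. So (b) fails for large $L$. $\square$

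**Remark 1:** The pseudo-features in (3) are linear combinations of the observed features, displaced slightly out of their span. Their residuals depend on the fitted values, and through them on the responses. The displacement converts this dependence into a force on the undetermined coefficients.

### 2.3. Logistic Regression

Now let $\rho(t)=\log(1+e^t)$. An observed or added point contributes $\rho(x^T\beta)$ if its label is $0$, and $\rho(-x^T\beta)$ if its label is $1$.

**Theorem 2.5.** *If $X$ has rank $n<d$, then for every map $\Phi:\{0,1\}^n\to\mathbb R^d$, logistic DAR implements $\Pi\Phi$.*

*Proof.* Use the coordinates above. At each $x_i$, add label $0$ with weight $w$ and label $1$ with weight $w+2$. The resulting objective in $s$ has the unique minimizer

$$\Psi_i(y)=\log\frac{w+2+y_i}{w+1-y_i}.$$

Take $w$ large enough that $X^+\Psi(y)$ is uniformly small. The points $\Psi(y)$ are distinct and have positive coordinates. Choose a polynomial map taking the values $\pm U^T\Phi(y)$ at the points $\pm\Psi(y)$, and let $F$ be its odd part. Then $F(\Psi(y))=U^T\Phi(y)$, and $F$ is a combination of odd powers of linear forms.

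The available terms are now $w_j\rho(\phi)$ with $\phi$ linear. Since $\rho'(t)=\frac12+\frac12\tanh(t/2)$, we have $\rho^{(D+1)}(0)\ne0$ for every odd $D$. We can therefore take $b_0=b=0$ in (2)–(4), so $Q_F$ is attainable with these terms. Lemma 2.4, whose proof uses only that penalties are convex and nonnegative, finishes the argument. $\square$

### 2.4. A Generic Construction

Theorem 2.1 gives no bound on $N$. To obtain one, we use some of the undetermined coefficients as working memory.

A *program* starts from $s^0=y$ and computes

$$s^k=F_k(s^0,\dots,s^{k-1})\quad(k=1,\dots,L),\qquad\Phi(y)=F_{L+1}(s^0,\dots,s^L)\in\mathbb R^d.$$

Each $F_k$ is an affine map plus a sum of terms $a\,\phi\,\phi'$, where $a$ is a fixed vector and $\phi,\phi'$ are scalar affine functions. All coefficients may depend on $X$. The number of *multiplications* $W$ is the total number of such terms. The *memory* is $S=\sum_{k=1}^L\dim s^k$; it counts every intermediate block, but neither the input nor the output.

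**Theorem 2.6.** *Suppose that $\rho\in C^3$ is not quadratic. Let $\Phi$ be computed by a program with $W$ multiplications and memory $S\le d-n$. Let $\mathcal V$ be any $S$-dimensional subspace of $\ker X$, and let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\ker X\cap\mathcal V^\perp$. On every compact $\mathcal Y$, DAR implements*

$$y\mapsto X^+y+\Pi_{\mathcal V}\Phi(y)$$

*with $N\le8d+6W$, whatever the accuracy $\epsilon$.*

*Proof.* The construction has four steps.

1. Let $V$ and $U$ have orthonormal columns spanning $\mathcal V$ and $\ker X\cap\mathcal V^\perp$. Introduce coordinates by
$$\beta=X^+s^0+\kappa V(s^1,\dots,s^L)+Uv.$$
The stored values are bounded on $\mathcal Y$. Choose $\kappa>0$ so that they contribute at most $\epsilon/2$ to $\beta$.
2. Replace the last map by $U^TF_{L+1}$, whose output is $v$. Consider a stage with $m'$ outputs and $W_k$ multiplications. Its affine part can be written as $m'$ further products with the constant $1$, and each product is a difference of two squares. By Lemma 2.3 with $D=2$, the stage costs at most $2m'+6(W_k+m')$.
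3. Choose a final tolerance in these coordinates that gives error at most $\epsilon/2$ in $\beta$. Work backwards through the stages, using Lemma 2.4 to select each penalty and the accuracy it requires of the preceding stages.
4. Start from $\sum_i\rho(s_i^0-y_i)$, which locates $y$ exactly. Work forwards, adding each penalty with a sufficiently small weight.

The output dimensions of the stages sum to $d-n$, so the total cost is at most $8(d-n)+6W$. $\square$

**Remark 2:** A term of order $d-n$ is unavoidable. If $n+N<d$, some direction is orthogonal to all observed and added features, and any fit can be moved arbitrarily far along it.

## 3. An Example: Rank-One Matrix Regression

Identify $\mathbb R^d$, for $d=p(p+1)/2$, with the symmetric $p\times p$ matrices under the Frobenius inner product. Consider

$$y_i=\langle x_i,\beta^*\rangle+\sigma\xi_i,\qquad\beta^*=uu^T,\quad|u|=1,\quad0\le\sigma\le1,\tag{5}$$

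where the $x_i\sim N(0,I_d)$ and $\xi_i\sim N(0,1)$ are independent. Nuclear norm regularization achieves squared error $O(p/n)$ once $n\ge Cp$ (Candès and Plan, 2011).

**Theorem 3.1.** *Suppose that $\rho\in C^3$ is not quadratic and that $Cp\le n\le p^{3/2}$. There is an augmenting set of size $N\le Cp^2\log p$, depending only on $X$ and independent randomization, with the following property. For each $u$ and $\sigma$ in (5), with probability at least $0.9$, DAR fits exist and all satisfy*

$$|\hat\beta-\beta^*|^2\le Cp/n.$$

*Proof.* We implement the power method. The matrix $M=n^{-1}\sum_iy_ix_i$ is linear in $y$. Splitting each $x_i$ along $\beta^*$ and its orthogonal complement gives

$$M=\alpha\beta^*+\frac{|y|}{n}Z.$$

Here $E\alpha=1$, $\operatorname{var}\alpha\le3/n$, and $Z$ is a standard Gaussian vector in $(\beta^*)^\perp$, independent of $y$. The standard bound $E\|Z\|_{op}^2\le Cp$ and Markov's inequality give, with probability at least $0.99$,

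$$\|M-uu^T\|_{op}\le\delta:=C\sqrt{p/n}.$$

Taking the constant in the lower bound on $n$ large enough ensures $\delta\le1/4$. The leading eigenvalue $\lambda_1$ of $M$ then lies in $[3/4,5/4]$, and the others have modulus at most $1/4$. Let $\hat u$ be a leading unit eigenvector. Projecting $M\hat u=\lambda_1\hat u$ onto $u^\perp$ shows that $|\hat u\hat u^T-uu^T|\le2\delta$.

Draw $v_0$ uniformly from the unit sphere. With probability at least $0.99$, $|v_0^T\hat u|\ge c/\sqrt p$. Compute $v_k=Mv_{k-1}$ for $L=\lceil C\log p\rceil$ steps. Each step uses $p^2$ multiplications and stores $p$ numbers. The tangent of the angle between the lines through $v_L$ and $\hat u$ is at most $3^{-L}\sqrt p/c\le1/p$. Moreover, $a=|v_L|^2$ lies in $[p^{-C_1},p^{C_1}]$ for an absolute constant $C_1$.

To normalize, set $z_0=p^{-C_1}$ and $z_{k+1}=z_k(2-az_k)$. Since $1-az_k=(1-az_0)^{2^k}$, after $O(\log p)$ steps we have a number $z$ with $|1-az|\le1/p$. Store $zv_L$ and output $\Phi=(zv_L)v_L^T$. Then

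$$|\Phi-\beta^*|\le2\delta+3/p,\qquad W=O(p^2\log p),\qquad S=O(p\log p).$$

The assumption on $n$ forces $p$ to be large, so $n+S\le d/2$. Apply Theorem 2.6 with $\epsilon=1/p$, with $\mathcal Y=\{|y|^2\le200n\}$, and with $\mathcal V$ a uniformly random $S$-dimensional subspace of $\ker X$. With probability at least $0.99$ we have $y\in\mathcal Y$. In that case $\hat\beta-\beta^*$ is within $1/p$ of

$$\sigma X^+\xi+\Pi_{\mathcal V}(\Phi-\beta^*)-VV^T\beta^*.$$

The first and last terms have mean squared norms at most $n/(d-n-1)$ and $S/(d-n)$. Both are $O(p/n)$ when $n\le p^{3/2}$. Two further applications of Markov's inequality complete the proof. $\square$

By Remark 2, this augmenting set is within a factor $O(\log p)$ of the smallest possible.

## 4. The Cost of Data-Independent Augmentation

The simplest form of DAR draws its pseudo-observations from a distribution fixed in advance. We now show that this is much less powerful, however the distribution is chosen. We first give a lower bound, and then show that it is nearly attained in model (5).

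### 4.1. A Lower Bound

Let $\pi$ be a distribution on the unit sphere of $\mathbb R^d$ with mean $\bar\beta$, and set $q=2+\log d$. Call $\pi$ *$K$-diffuse* if $|\bar\beta|\le1/20$ and

$$\big(E_\pi|a^T(\beta-\bar\beta)|^q\big)^{1/q}\le K|a|/\sqrt d\qquad\text{for all }a\in\mathbb R^d.\tag{6}$$

This condition concerns one prediction at a time. It can hold even when $\pi$ is concentrated on a set of low dimension.

**Theorem 4.1.** *Let $\beta^*$ have a $K$-diffuse distribution, and let $y=X\beta^*+\sigma\xi$, where $0\le\sigma\le1$ and the entries of $X$ and $\xi$ are independent standard Gaussians, independent of $\beta^*$. Let*

$$J(\beta)=\sum_{j=1}^N\rho_j(a_j^T\beta)$$

*be independent of $(\beta^*,X,\xi)$, with arbitrary convex $\rho_j:\mathbb R\to\mathbb R$. Suppose that*

$$n\log(2N)\le cd/K^2.$$

*Then, with probability at least $0.9$, the following holds for all $\lambda\ge0$ simultaneously. If $\sum_i\rho(x_i^T\beta-y_i)+\lambda J(\beta)$ has a minimizer, it has one at distance greater than $1/3$ from $\beta^*$.*

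The proof is in Appendix A. In particular, a unique fit must be inaccurate.

To apply the theorem we use Gaussian hypercontractivity: a polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_q\le(q-1)\|f\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5). Take $u=g/|g|$ with $g\sim N(0,I_p)$, so that $E\,uu^T=I/p$ has norm $p^{-1/2}$. Let $a^\circ$ be the traceless part of a symmetric matrix $a$. Since $u$ and $|g|$ are independent,

$$\|u^Ta^\circ u\|_q\le\|g^Ta^\circ g\|_q/p\le\sqrt2\,(q-1)|a|/p.$$

Thus for $p\ge400$ the law of $uu^T$ is $C\log p$-diffuse. For uniformly random $u$ in (5), data-independent augmentation therefore fails unless

$$n\log(2N)\ge cp^2/\log^2p.\tag{7}$$

**Remark 3:** When $n$ is a large constant multiple of $p$, Theorem 3.1 achieves error below $1/3$ with $O(p^2\log p)$ pseudo-observations. By (7), a data-independent set needs $\exp(\Omega(p/\log^2p))$. With only polynomially many, it needs $\Omega(p^2/\log^3p)$ real observations, nearly the number of coefficients.

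**Remark 4:** The overall weight $\lambda$ may be chosen from the data, or even from $\beta^*$. The theorem also covers every fixed generalized lasso penalty $\|A\beta\|_1$, with $N$ the number of rows of $A$, and sums of such penalties with ridge penalties.

### 4.2. A Nearly Matching Construction

In (5), the prediction at a feature of the form $zz^T$ lies between $0$ and $|z|^2$. Supplying this knowledge at Monte Carlo points is enough to approach (7).

**Theorem 4.2.** *Let $\rho$ be even and Lipschitz, and let $Cp^5\le N\le e^p$. In (5), let $\sigma=0$ and let $u$ be uniform on the sphere, independently of $X$. For each $n<d$ there is a non-random augmenting set of size at most $N$ such that, with probability at least $0.9$, DAR fits exist and all satisfy*

$$|\hat\beta-\beta^*|^2\le\frac{Cp^2}{n\log N}.$$

*Proof.* Let $\mathcal H$ be the set of symmetric matrices $\Delta$ with $\|\Delta\|_{op}\le1/2$ and $|\Delta|^2\le\frac12\log N$. Suppose that $\operatorname{tr}\beta=1$ and that $\langle\Delta,\beta\rangle>1$ for some $\Delta\in\mathcal H$. Under $z\sim N(0,I-\Delta)$, the variable $z^T\beta z$ has negative mean.

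Its centered version $f$ satisfies $\|f\|_4\le3\|f\|_2$, so Hölder's inequality gives $E|f|\ge\|f\|_2/9$. Since $\frac12E|f|\le\|f\|_2P(f<0)^{1/2}$, the event $z^T\beta z<0$ has probability at least $1/324$. The likelihood ratio against $N(0,I)$ has second moment

$$\det(I-\Delta^2)^{-1/2}\le e^{|\Delta|^2}\le\sqrt N.$$

By Cauchy–Schwarz, the same event has probability at least $\eta=cN^{-1/2}$ under $N(0,I)$.

The sets $\{z:z^T\beta z<0\}$ have VC dimension at most $d$. By the $\epsilon$-net theorem (Blumer et al., 1989), there are at most $C(d/\eta)\log(d/\eta)$ points $z_j$ meeting every such set of probability at least $\eta$. Since $N\ge Cp^5$, their number is at most $(N-1)/2$. Define

$$\mathcal P=\{\beta:\operatorname{tr}\beta=1,\ 0\le z_j^T\beta z_j\le|z_j|^2\text{ for all }j\}.$$

This set contains every $uu^T$, and its members satisfy $\langle\Delta,\beta\rangle\le1$ for all $\Delta\in\mathcal H$. It is therefore compact. Rescaling a standard Gaussian $g\in\mathbb R^d$ to lie in $\mathcal H$ gives

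$$\omega:=E\max_{\beta\in\mathcal P}\langle g,\beta\rangle\le2E\|g\|_{op}+\sqrt{2/\log N}\,E|g|\le\frac{Cp}{\sqrt{\log N}}.$$

The $M^*$ bound (Vershynin, 2018, Theorem 9.4.2), applied to $\mathcal P-\mathcal P$, states that

$$E\sup\{|h|:h\in\mathcal P-\mathcal P,\ Xh=0\}\le C\omega/\sqrt n.\tag{8}$$

It remains to impose $\mathcal P$ with pseudo-data. It is the set of minimizers of

$$J_0(\beta)=|\operatorname{tr}\beta-1|+\sum_j\Big(|z_j^T\beta z_j|+\big|z_j^T\beta z_j-|z_j|^2\big|\Big).$$

Replace each term $|t|$ by $\rho(Lt)/L$. This gives a penalty with at most $N$ terms, converging locally uniformly to a positive multiple of $J_0$ as $L\to\infty$. The limiting objective has the nonempty compact set of minimizers $\mathcal P\cap\{X\beta=y\}$.

By convexity, for each $(X,u)$ the fits exist for large $L$ and approach this set. We can therefore fix $L$ so that, with probability at least $0.99$, they all lie within $p/\sqrt{n\log N}$ of it. Now apply Markov's inequality to (8). $\square$

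## 5. Conclusion

In an underdetermined linear model with a non-polynomial convex loss, pseudo-observations chosen before the responses are seen can approximately prescribe any continuous rule of extrapolation. Their placement has a large effect on their cost. In rank-one matrix regression with a smooth non-quadratic loss, a nearly minimal number suffices if they are placed relative to the observed features. If they are placed independently of the data, the required sample size falls only as $1/\log N$, up to logarithmic factors in the dimension.

Several restrictions remain. Universality excludes squared error, for which a unique fit is affine in the responses. It uses unrestricted pseudo-features and a nontrivial null space, and we have not bounded the range of the weights. The lower bound does not cover limited dependence on the data, such as drawing pseudo-features from the empirical bounding box. It would be useful to know how much of the separation survives with well-conditioned weights, and whether nonlinear models make squared error universal.

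## Appendix A: Proof of Theorem 4.1

We show that a low sublevel set of $J$ is wide enough to contain an interpolant far from $\beta^*$. The argument builds on the fact that an intersection of $N$ slabs contains most Gaussian vectors after scaling by $1/\sqrt{\log N}$, as in Carl and Pajor (1988) and Gluskin (1989). We must also allow the penalty to favor points that are merely close to the support of $\pi$.

Condition on $J$. Let $b=b(\beta)$ be the least-norm minimizer of $J$ on the closed ball of radius $1/3$ about $\beta$. Choose $t$ with

$$\pi\{J(b)\le t\}\ge1/20,\qquad\pi\{J(b)\ge t\}\ge19/20.$$

Write $E_A$ for expectation under $\pi$ conditioned on $A=\{J(b)\le t\}$. Under this conditional law, (6) holds with $5K$ in place of $K$ and the same $\bar\beta$. The hypothesis forces $K/\sqrt d$ to be small, so

$$|E_A\beta|\le1/20+5K/\sqrt d\le1/10.$$

Put $m=E_Ab$. Then $|m|\le13/30$ and $|b-m|\le2$. Define the seminorm

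$$\|a\|=E_A|a^T(b-m)|.$$

*Step 1: perturbations that keep the penalty small.* We claim that

$$|a_j^Th|\le\tfrac12\|a_j\|\text{ for all }j\quad\Longrightarrow\quad\tfrac12\{J(m+h)+J(m-h)\}\le t.\tag{9}$$

Let $Y$ be a bounded centered variable with $E|Y|=2\theta$, let $\psi$ be convex, and let $|s|\le\theta$. Then

$$\tfrac12\{\psi(s)+\psi(-s)\}\le E\psi(Y).$$

This is immediate if $\theta=0$. Otherwise, subtract an affine function so that $\psi(\pm\theta)=0$. The left side is then nonpositive. The conditional means of $Y$ on $\{Y>0\}$ and $\{Y\le0\}$ lie outside $(-\theta,\theta)$, so Jensen's inequality makes the right side nonnegative.

Apply this with $Y=a_j^T(b-m)$, $s=a_j^Th$ and $\psi(\cdot)=\rho_j(a_j^Tm+\cdot)$. Summing over $j$ and using $E_AJ(b)\le t$ gives (9).

*Step 2: a Euclidean lower bound for the seminorm.* Apply Auerbach's lemma to the quotient of $\mathbb R^d$ by the null space of $\|\cdot\|$. It gives a basis $f_1,\dots,f_r$, with $r\le d$ and $\|f_i\|=1$, in which the coordinates of any $a$ are at most $\|a\|$ in absolute value. Let $\chi$ be the indicator of

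$$\sum_i|f_i^T(b-m)|\le20d.$$

Markov's inequality gives $E_A(1-\chi)\le1/20$. Also, for each $a$, we have $\chi|a^T(b-m)|\le20d\|a\|$ almost surely on $A$. Set

$$M_0=E_A\big[\chi(\beta-\bar\beta)(b-m)^T\big].$$

Let $q'$ be the exponent conjugate to $q$. The $L_{q'}$ norm of $\chi a^T(b-m)$ is at most $(20d)^{1/q}\|a\|\le C\|a\|$. Hölder's inequality and (6) therefore give

$$|M_0a|\le CK\|a\|/\sqrt d.\tag{10}$$

On the other hand, $\beta^Tb\ge2/3$ and $|\beta-\bar\beta|\,|b-m|\le4$, so

$$\operatorname{tr}M_0\ge E_A\beta^Tb-(E_A\beta)^Tm-\tfrac4{20}\ge\tfrac23-\tfrac1{20}-\tfrac15>\tfrac25.$$

The positive semidefinite matrix $M=(M_0^TM_0)^{1/2}$ also satisfies (10), and $\operatorname{tr}M\ge\operatorname{tr}M_0>2/5$. Summing the square of (10) over an orthonormal basis gives

$$\operatorname{tr}M^2\le(CK^2/d)\,E_A|b-m|^2\le CK^2/d.$$

*Step 3: the sublevel set is wide.* The set

$$\mathcal D=\{h:|h|\le1/10,\ J(m+h)\le t\}$$

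is compact and convex, and contains $0$ by Jensen's inequality. Let $\Gamma(g)=\max_{h\in\mathcal D}g^Th\ge0$ and $\omega=E\Gamma(g)$, where $g\sim N(0,I_d)$. Define

$$h(g)=\kappa Mg,\qquad\kappa=\frac{c_1\sqrt d}{K\sqrt{\log(2N)}}.$$

By (10), $a_j^Th(g)$ is centered Gaussian with standard deviation at most $Cc_1\|a_j\|/\sqrt{\log(2N)}$. Also $E|h(g)|^2\le Cc_1^2$. For a small absolute constant $c_1$, the event

$$\mathcal E=\big\{|h(g)|\le1/10,\ \ |a_j^Th(g)|\le\tfrac12\|a_j\|\text{ for all }j\big\}$$

therefore has probability at least $11/12$. On $\mathcal E$, (9) puts at least one of $\pm h(g)$ in $\mathcal D$. Hence

$$\Gamma(g)+\Gamma(-g)\ge\kappa\,g^TMg\,1_{\mathcal E}.$$

Since $E(g^TMg)^2\le3(\operatorname{tr}M)^2$, Cauchy–Schwarz gives $E[g^TMg\,1_{\mathcal E^c}]\le\frac12\operatorname{tr}M$. It follows that $\omega\ge\kappa/10$. By taking $c$ small in the hypothesis, we can make $\omega^2/n$ exceed any prescribed absolute constant.

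*Step 4: a distant interpolant.* For each unit vector $\theta\in\mathbb R^n$, the vector $X^T\theta$ is standard Gaussian. As $\Gamma$ is 1-Lipschitz, Gaussian concentration gives

$$P\{|\Gamma(X^T\theta)-\omega|>\omega/4\}\le2e^{-\omega^2/32}.$$

Take a $1/4$-net of the unit sphere with at most $9^n$ points. With probability at least $0.99$, we have $\frac34\omega\le\Gamma(X^T\theta)\le\frac54\omega$ throughout the net. Sublinearity then bounds the maximum over the whole sphere by $\frac53\omega$, and bounds the minimum from below by

$$\tfrac34\omega-\tfrac14\cdot\tfrac53\omega=\omega/3.$$

Thus the convex set $X\mathcal D$ contains the ball of radius $\omega/3$ about zero.

Since $E|y-Xm|^2\le4n$, we also have $|y-Xm|\le20\sqrt n\le\omega/3$ with probability at least $0.99$. Finally, $J(b(\beta^*))\ge t$ with probability at least $0.95$. On the intersection of these three events, which has probability greater than $0.9$, there is $\beta'\in m+\mathcal D$ with

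$$X\beta'=y,\qquad J(\beta')\le t\le\min_{|\beta-\beta^*|\le1/3}J(\beta).$$

Moreover $|\beta'|\le16/30$, so $|\beta'-\beta^*|>1/3$.

For every $\lambda\ge0$, the objective at $\beta'$ is no larger than at any point within $1/3$ of $\beta^*$. If such a point is a minimizer, so is $\beta'$. This proves the theorem. $\square$
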